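# Training Data Alone Can Make the Last Iterate of DP-SGD as Revealing as All Iterates

Claude

*Autonomous unpublished manuscript*

## Abstract

The privacy of DP-SGD is accounted for as if every iterate were published, although usually only the last one is. Hiding the other iterates is known to help for some convex losses, and not to help for certain specially designed losses. We address the remaining case of an ordinary neural network, where the loss and the initialization are fixed and only the dataset is worst-case. For fully connected ReLU networks of any depth with a first layer narrower than the input, trained with the logistic loss from a non-degenerate public initialization, we prove that the composition bound is tight for the last iterate. A dataset of polynomial size attains it up to an arbitrarily small error, and three queries to the final model suffice to observe the leakage. For one hidden layer and large input dimension, the bound is tight even if the random initialization is secret. The proofs encode template-matching instructions as training examples, which DP-SGD executes on its own weights despite sampling, clipping and noise.

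## 1 Introduction

Differentially private stochastic gradient descent (DP-SGD) is the standard way to train neural networks with a privacy guarantee (Abadi et al., 2016). The guarantee is obtained by composing over the steps, so it protects the entire trajectory. Audits that observe the trajectory can come close to this bound, while audits of the final model typically fall well short of it (Nasr et al., 2021, 2025). If that gap were real, one could train with less noise at the same level of privacy.

Such *hidden-state amplification* has been proved for smooth convex problems (Feldman et al., 2018; Altschuler and Talwar, 2022). It cannot hold for all losses, because one can design a loss that stores the evidence from every step in the final iterate (Annamalai, 2024; Nasr et al., 2025). In an actual training run, however, the practitioner chooses the architecture, the loss and the initialization. Differential privacy takes the worst case only over datasets. These counterexamples therefore leave open whether an ordinary network admits a better last-iterate bound.

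Fetrat Qharabagh et al. (2026) overcome a similar obstacle in another subject. To make a randomly initialized graph neural network execute an algorithm, they leave the weights alone and write the algorithm into the training set. Each example encodes a local template, and the outputs of matching templates are superposed. All nodes share one instruction set, and disjoint slots keep their messages apart.

We use this idea to answer the privacy question in the negative. Our templates act on the weights during training, and hidden units take the place of nodes. A pair of almost identical examples with opposite effects implements the instruction "if the weights of this unit lie in a given halfspace, add a given vector to them". With such instructions, the dataset makes the network record the evidence about one further example at every step.

For a public initialization, the construction applies to a fixed network, with or without biases, and to any sampling rate, noise multiplier, clipping norm and learning rate. For a secret initialization, it applies to bias-free networks with one hidden layer and sufficiently many inputs. To our knowledge, these are the first proofs that subsampled DP-SGD attains its composition bound at the last iterate when the adversary controls only the data.

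## 2 Related Work

Our results are most directly comparable to those of Annamalai (2024) and Nasr et al. (2025). Annamalai designs a non-convex loss under which the iterate accumulates the log-likelihood ratio of all steps, and we borrow the idea of accumulating this quantity. Nasr et al. propose the privacy of linear losses as a heuristic for the last iterate. They also give counterexamples to it, built from specially chosen regularizers or gradients. Section 6 compares the settings.

Other attacks on the final model let the adversary craft gradients (Cebere et al., 2025) or choose the initial weights (Feng and Tramèr, 2024; Annamalai and De Cristofaro, 2024). On the positive side, amplification holds under strong convexity (Ye and Shokri, 2022), and for long projected runs without convexity (Asoodeh and Diaz, 2023; Chien and Li, 2025). The latter results concern runs that are long relative to the size of the domain measured in noise steps, which is not our regime.

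Templates as training examples were introduced by Back de Luca et al. (2025). Fetrat Qharabagh et al. (2026) extend them to many processors sharing one instruction set. From that work we take the template framework as a proxy model, the shared instructions, the slots, and padding by idle examples. We do not use its neural tangent kernel analysis.

Chatziafratis et al. (2019) use training examples as gadgets acting on weights, in a fixed order and without noise. The fact that a difference of two nearby ReLUs gives a gated linear function appears in Bubeck et al. (2020). They apply it to pairs of neurons, and we apply it to pairs of examples.

## 3 Background and Notation

Norms are Euclidean, $e_i$ is a standard basis vector, and $1[\cdot]$ is an indicator. An example is a pair $z=(x,y)\in\mathbb R^d\times\{\pm1\}$, and datasets are multisets. The loss is $\ell(\theta;z)=\log(1+e^{-yf_\theta(x)})$, and $\mathrm{ReLU}'(0)=0$.

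**DP-SGD:** The hyperparameters are the number of steps $T$, the sampling rate $q\in(0,1]$, the noise multiplier $\sigma>0$, the clipping norm $C>0$, the learning rate $\eta>0$, and the public nominal dataset size $n$. Define the *force* of an example and the *step unit* by
$$F(\theta;z)=-\frac{\nabla\ell(\theta;z)}{\max\{C,\|\nabla\ell(\theta;z)\|\}},\qquad s=\frac{\eta C}{qn}.$$
Thus $\|F\|\le1$. Each example enters the batch $\mathcal B_t$ independently with probability $q$, and
$$\theta_{t+1}=\theta_t+s\Big(\sum_{z\in\mathcal B_t}F(\theta_t;z)+\sigma\xi_t\Big),\qquad \xi_t\sim N(0,I),\quad 0\le t<T. \tag{1}$$

**Privacy profiles:** We compare a dataset $S$ of size $n$ with $S'=S\cup\{z^*\}$, and call $z^*$ the *canary*. For $\varepsilon\ge0$, let
$$\mathsf H_\varepsilon(\mu\|\nu)=\sup_{0\le\psi\le1}\big(\mathbb E_\mu\psi-e^\varepsilon\mathbb E_\nu\psi\big).$$
Let $\delta_{\rm last}(\varepsilon)$ be the supremum of this divergence between the two laws of $\theta_T$, over both orders and all such pairs. Put
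$$P=N(0,\sigma^2),\qquad Q=(1-q)N(0,\sigma^2)+qN(1,\sigma^2),$$
$$\delta_{\rm comp}(\varepsilon)=\max\{\mathsf H_\varepsilon(Q^T\|P^T),\ \mathsf H_\varepsilon(P^T\|Q^T)\}.$$
For every loss and initialization, the whole trajectory of (1) is $(\varepsilon,\delta_{\rm comp}(\varepsilon))$-differentially private (Zhu et al., 2022). In particular, $\delta_{\rm last}\le\delta_{\rm comp}$.

The log-likelihood ratio of one step is
$$L(x)=\log\big(1-q+qe^{(2x-1)/(2\sigma^2)}\big).$$
It is $\sigma^{-2}$-Lipschitz and vanishes at $1/2$. We write $\mathcal L(Z)=\sum_{t=1}^TL(Z_t)$.

## 4 The Network and Its Instructions

We consider networks
$$f_\theta(x)=g_\phi\big(\mathrm{ReLU}(Wx+b)\big),\qquad W\in\mathbb R^{m\times d}. \tag{2}$$
The *head* $g_\phi$ is a fully connected ReLU network with scalar output, possibly with no hidden layer. Either all layers have biases or none does. All parameters are trained.

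Let $\bar g$ be the initial head with its biases deleted. A vector $u\in[0,\infty)^m$ is *regular* if $\bar g(u)\neq0$ and no hidden unit of $\bar g$ has pre-activation zero at $u$. The initialization $\theta_0$ is *admissible* if the following hold.

- **(A1)** $W_0$ has rank $m$, and $m\le d-2$.
- **(A2)** $e_1$ is regular.
- **(A3)** If there are biases, there exist regular $u^+,u^-$ with $u_1^\pm=0$ and $\pm\bar g(u^\pm)\,\partial_1\bar g(u^\pm)>0$.

Section 6 bounds the probability of these conditions under Gaussian initialization. Our datasets have the following components.

**Templates:** The *state* $U$ of a first-layer unit describes its incoming weights in units of $s$. A template $(p,\tau,o)$ matches if $\langle U,p\rangle>\tau$, and then outputs the vector $o$. A list of $J$ templates defines
$$\mathcal T(U)=\sum_{i=1}^J1[\langle U,p_i\rangle>\tau_i]\,o_i. \tag{3}$$

**Paired examples:** A single example tests a unit and updates it along the same direction. We therefore encode a template by two examples with directions $p+\lambda o$ and $p$, whose forces have opposite signs. For small $\lambda$ they almost always match together, and their net force points along $o$.

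**Repetition:** Each example is given a very small gradient and repeated many times. It is then never clipped, and its total force is almost unaffected by sampling.

**Slots:** The canary writes along one direction, called the message. The templates store what they read there in orthogonal directions, at an amplitude well above the noise.

**Idle examples:** The dataset is padded to size $n$ with examples of zero or negligible gradient. Since $s$ is proportional to $1/n$, the computation then needs only a small change in the parameters.

## 5 Leakage of the Last Iterate

We first give the main theorem informally. Theorem C.2 is its formal version.

**Theorem 5.1 (No hidden-state amplification for the network in (2) (Informal)).** *Fix a network with an admissible public initialization, and fix $\sigma$, $C$ and $\eta$. For all $T$, $q$ and $\gamma\in(0,1)$, and every $n$ exceeding a polynomial in $T$, $1/q$ and $1/\gamma$,*
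$$\delta_{\rm comp}(\varepsilon)-5e^\varepsilon\gamma\ \le\ \delta_{\rm last}(\varepsilon)\ \le\ \delta_{\rm comp}(\varepsilon)\qquad\text{for all }\varepsilon\ge0. \tag{4}$$
*A single pair of datasets gives the lower bound for all $\varepsilon$, even if only three values of $f_{\theta_T}$ are released.*

*Proof outline.* We express the optimal attack in the template framework, and then show that DP-SGD executes the templates.

**Expressing the attack by templates**

Let $X_t$ and $Y_t$ be two coordinates of the state of the first unit. At step $t$, the canary and the noise add a variable $Z_{t+1}$ to the message $X_t$. This variable has law $P$ without the canary and law $Q$ with it. A staircase of templates reads the message, erases it, and adds its amplified log-likelihood ratio to $Y_t$:
$$X_{t+1}\approx Z_{t+1},\qquad Y_{t+1}\approx Y_t+K\,L(X_t).$$
For large $K$, the pair $(X_T,Y_T)$ determines $\mathcal L(Z)$ up to a small error. This statistic attains the composition bound (Lemma A.1).

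**Execution of the templates by DP-SGD**

The two examples of a template disagree only when the state lies in a thin slab. The privacy noise makes this unlikely, and a variance bound controls the effect of sampling (Lemma B.1). Admissibility lets us realize the required forces by labeled inputs of the given network (Lemma C.1). An induction over the steps completes the proof. ∎

## 6 Results

We now apply the theorem to standard initializations and extend it to a secret one. *Gaussian initialization* means that the weights are independent centered Gaussians, with one positive variance per layer. Let $m_2$ be the width of the layer following the first hidden layer, with $m_2=1$ if that is the output. Let $\Delta=2\sum_l2^{-m_l}$, where the sum runs over the widths of the hidden layers after the first. Proofs are in Appendix D.

**Theorem 6.1 (Networks without biases).** *Suppose that $m\le d-2$ and there are no biases. With probability at least $1-\Delta$, a Gaussian initialization is admissible, so Theorem 5.1 applies. All inputs in $S$ can be taken in the unit ball, and the norm of the canary is bounded independently of $T$, $q$, $\gamma$ and $n$.*

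**Theorem 6.2 (Networks with biases).** *Suppose that $2\le m\le d-2$. With arbitrary initial biases, a Gaussian initialization is admissible with probability at least $1-\Delta-\Pr[\mathrm{Bin}(m-2,\tfrac12)<m_2]$.*

For example, the failure probability for layer widths $784,300,100,1$ is below $10^{-7}$.

**Theorem 6.3 (Secret initialization).** *Let $f_\theta(x)=\sum_{j=1}^ma_j\mathrm{ReLU}(\langle w_j,x\rangle)$, with independent $w_j\sim N(0,2I/d)$ and $a_j\sim N(0,2/m)$. Treat the initialization as private randomness of the algorithm. For fixed $\sigma,C,\eta$, there is a polynomial $n_0=n_0(T,m,1/q,1/\gamma)$ such that (4) holds whenever*
$$m\ge\log_2(20/\gamma),\qquad n\ge n_0,\qquad d\ge n_0n^2.$$

Here the dataset cannot address a particular unit. Instead, all units run the same templates, and each writes the history of its own message into its slots.

**Theorem 6.4 (Long runs).** *In the setting of Theorem 5.1, let $q=q_0/\sqrt T$ for a constant $q_0>0$. For a suitable $n=\mathrm{poly}(T)$, as $T\to\infty$,*
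$$\delta_{\rm last}(\varepsilon)\to\mathsf H_\varepsilon\big(N(\mu,1)\|N(0,1)\big),\qquad \mu=q_0\sqrt{e^{1/\sigma^2}-1}.$$

The linear heuristic of Nasr et al. (2025) compares $\mathrm{Bin}(T,q)+N(0,\sigma^2T)$ with $N(0,\sigma^2T)$, which gives $\mu=q_0/\sigma$ in this limit. At $\sigma=1/2$ it predicts $2q_0$, whereas the true worst case is about $7.3q_0$. The ratio is unbounded as $\sigma\to0$.

**Comparison with Annamalai (2024) and Nasr et al. (2025).**

*(a) Control.* Their counterexamples choose the objective or the gradients. Ours choose only labeled inputs, over which differential privacy already quantifies.

*(b) Consequence.* Their examples exclude an improved bound valid for all losses. Theorem 5.1 excludes any improvement that is independent of $n$, even one tailored to a single admissible network and initialization.

*(c) Access.* In Theorem 5.1, the attacker needs no access to the final weights. Three real-valued predictions suffice.

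## 7 Limitations and Future Work

Our datasets are worst-case and the polynomials are large, so the results do not give a practical attack on natural data. They leave room for improved bounds when $n$ is small relative to $T$. With biases, our inputs have polynomially large norm. The proofs use the kink of the ReLU and do not cover smooth activations, first layers wider than the input under public initialization, or momentum. For secret initialization, deeper networks and fixed input dimension remain open.

# Appendix

Appendix A reduces (4) to estimating one statistic. Appendix B turns templates into training data. Appendix C proves the main theorem, and Appendix D proves the results of Section 6.

## A From the Likelihood Ratio to the Privacy Profile

Call a pair $(S,S')$ *$\gamma$-revealing* if there is a function $D$ of the released output with the following property. In each of the two runs one can define a random vector $Z$, with law $P^T$ under $S$ and law $Q^T$ under $S'$, such that
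$$\Pr\big[|D-\mathcal L(Z)|>\gamma^2\big]\le\gamma.$$

**Lemma A.1.** *A $\gamma$-revealing pair witnesses the lower bound in (4).*

*Proof.* Let $\psi$ be $0$ below $\varepsilon$, equal to $1$ above $\varepsilon+\gamma$, and linear in between. We have $\mathsf H_\varepsilon(Q^T\|P^T)=\mathbb E_{Q^T}(1-e^{\varepsilon-\mathcal L})_+$, and this integrand is at most $\gamma$ when $\mathcal L\le\varepsilon+\gamma$. Hence
$$\mathbb E_{Q^T}\psi(\mathcal L)-e^\varepsilon\mathbb E_{P^T}\psi(\mathcal L)=\mathbb E_{Q^T}\big[\psi(\mathcal L)(1-e^{\varepsilon-\mathcal L})\big]\ge\mathsf H_\varepsilon(Q^T\|P^T)-\gamma.$$
Since $\psi$ is $1/\gamma$-Lipschitz, replacing $\psi(\mathcal L)$ by $\psi(D)$ changes each expectation by at most $2\gamma$. The total loss is at most $3\gamma+2e^\varepsilon\gamma\le5e^\varepsilon\gamma$. For the other order, use $-\mathcal L$ and $-D$. ∎

## B From Templates to Training Examples

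Fix a unit whose state $U_t$ is a block of $\theta_t/s$, up to a constant shift. Let $a$ be a number fixed at time $0$, called its *gain*.

An example acts at $\theta$ as a *probe of type $(\pm,p,\tau)$ and accuracy $\beta$* if its force on this block is
$$\pm c\;1[\langle U,\hat p\rangle>\tau]\,(ap+e),\qquad\|\hat p-p\|\le\beta,\quad\|e\|\le\beta. \tag{5}$$
The *strength* $c\in(0,\beta]$ is a constant attached to the example.

Given $J$ templates and $\lambda>0$, set $\beta=\lambda^3$. For each template, take a probe of type $(+,p_i+\lambda o_i,\tau_i)$ and a probe of type $(-,p_i,\tau_i)$. Include $\lceil1/(\lambda qc)\rceil$ copies of each, where $c$ is its strength. These are the *instruction examples*. Let $\Phi_t$ be the total force on the unit of the instruction examples in $\mathcal B_t$.

Call a state $U$ *ambiguous* if $|\langle U,p_i\rangle-\tau_i|\le2\lambda B\|U\|$ for some $i$, where $B$ is the bound in the next lemma.

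**Lemma B.1 (Execution of templates).** *Suppose that $B\ge1$, $\lambda\le1/B$, $1\le\|p_i\|\le2$ and $\|o_i\|\le B$. Let $\mathcal G$ be an event determined by the run up to $\theta_t$. Suppose that on $\mathcal G$ we have $|a|\le B$ and $\|U_t\|\le B$, and all instruction examples act as their probes. Then, for $h>0$,*
$$\Pr\big[\mathcal G,\ \|\Phi_t-a\mathcal T(U_t)\|>h\big]\le\frac{17JB\lambda}{h}+\Pr[\mathcal G,\ U_t\text{ ambiguous}].$$
*For $t\ge1$, the last term is at most $2JB^2\lambda/\sigma$.*

*Proof.* Condition on a history in $\mathcal G$ for which $U_t$ is not ambiguous. Both probes of template $i$ have $\|\hat p-p_i\|\le\lambda B+\beta\le2\lambda B$. Their indicators therefore both equal $1[\langle U_t,p_i\rangle>\tau_i]$.

The expected total strength of the sampled copies of a probe is
$$w=qc\lceil1/(\lambda qc)\rceil\in[1/\lambda,\ 1/\lambda+\beta].$$
A matching template thus has mean force
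$$w^+\big(a(p_i+\lambda o_i)+e^+\big)-w^-(ap_i+e^-).$$
This differs from $ao_i$ by at most $5\beta B+4\beta/\lambda\le9\lambda^2$.

The copies of one probe contribute total variance at most $wc(4B)^2\le32B^2\lambda^2$. All copies are sampled independently, so
$$\mathbb E\|\Phi_t-a\mathcal T(U_t)\|\le9J\lambda^2+8\sqrt J\,B\lambda\le17JB\lambda.$$
Markov's inequality gives the first claim.

For $t\ge1$, the noise of the preceding step gives $\langle U_t,p_i\rangle$ a density bounded by $1/(\sqrt{2\pi}\sigma)$. On $\mathcal G$, ambiguity places one of these $J$ variables in a fixed interval of length $4\lambda B^2$. A union bound finishes the proof. ∎

## C Proof of Theorem 5.1

In this appendix, constants may depend on the network, $\theta_0$, $\sigma$, $C$ and $\eta$.

Let $W_0^\dagger$ be a right inverse of $W_0$, and let $v_1,v_2\in\ker W_0$ be orthonormal. Put $\mathbf 1'=\sum_{j\ge2}e_j$ and $\alpha=\bar g(e_1)$. By homogeneity, $\partial_1\bar g(e_1)=\alpha$.

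Let $\omega$ denote the incoming parameters of the first unit, including its bias if present. Vectors of $\mathbb R^d$ are identified with vectors in this block that have bias coordinate zero. The state is $U=(\omega-\omega_0)/s$ and the gain is $1$.

### C.1 Realizing the Examples

Let $u$ be regular. Suppose that $M$ exceeds a large constant $M_0$, and that $\|\phi-\phi_0\|$ and $\|u'-Mu\|/M$ are below a small constant. Then $g_\phi$ has at $u'$ the activation pattern of $\bar g$ at $u$, because biases contribute only $O(1)$ to pre-activations of order $M$. Consequently,
$$\begin{aligned}
\partial_1g_\phi(u')&=\partial_1\bar g(u)+O(\|\phi-\phi_0\|),\\
g_\phi(u')&=g_{\phi_0}(Mu)+O(\|u'-Mu\|+M\|\phi-\phi_0\|),\\
g_{\phi_0}(Mu)&=M\bar g(u)+O(1).
\end{aligned}\tag{6}$$
Define $x^*=W_0^\dagger(M_0e_1-\mathbf 1'-b_0)$, with $b_0=0$ if there are no biases. At this input, unit 1 is the only active first-layer unit.

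**Lemma C.1.** *There is a constant $\nu\ge3$ such that, for all small enough $\beta$ and $r=\beta^\nu$, there exist examples with the following properties throughout the ball $\|\theta-\theta_0\|\le r$.*

1. *For either sign, any $p\in\mathrm{span}(v_1,v_2)$ with $\|p\|\le3$, and any $\tau$ with $|s\tau|\le r$: a probe of type $(\pm,p,\tau)$, accuracy $\beta$ and strength at least $r$.*
2. *A canary whose force on $\omega$ is within $\beta$ of $v_1$.*
3. *An idle example with zero force on $\omega$ and $\|F\|\le1/n$.*

*Proof.* **Without biases.** Take $\nu=3$. For a probe, set
$$\hat p=p-W_0^\dagger(\beta^2\mathbf 1'+s\tau e_1),\qquad x=\beta^2\hat p,\qquad y=\pm\,\mathrm{sign}\,\alpha.$$
For $j\ge2$ we have $\langle w_j,\hat p\rangle=-\beta^2+O(r)<0$. For the first unit,
$$\langle w_1,\hat p\rangle=s(\langle U,\hat p\rangle-\tau)=O(r).$$
Homogeneity gives $f_\theta(x)=\mathrm{ReLU}(\langle w_1,x\rangle)\,g_\phi(e_1)$. The whole gradient is $O(\beta^2)$ and is not clipped. The force on $\omega$ is
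$$\pm\frac{|\alpha|\beta^2}{2C}\,(1+O(r))\,1[\langle U,\hat p\rangle>\tau]\,\hat p.$$
Since $\|\hat p-p\|=O(\beta^2)$, this has the form (5), with strength in $[r,\beta]$.

For the canary, take
$$x=\frac{4C}{|\alpha|}\big(v_1+\beta^2W_0^\dagger(e_1-\mathbf 1')\big),\qquad y=\mathrm{sign}\,\alpha.$$
Only unit 1 is active in the first layer, and its output is $O(\beta^2)$. The negative gradient is $2Cv_1+O(\beta^2)$ on $\omega$ and $O(\beta^2)$ elsewhere. After clipping, the force on $\omega$ is $v_1+O(\beta^2)$. The input $x=0$ is idle.

**With biases.** Put $\Lambda=\beta^{-2}$ and $M=\nu'\log(1/\beta)$, where $\nu'|\bar g(u^\pm)|\ge4$ for both signs. We will take $\nu\ge4$, so that $\Lambda r\le\beta^2$. For a probe, set
$$x=\Lambda p+W_0^\dagger(Mu^\pm-\Lambda s\tau e_1-b_0),\qquad y=\mathrm{sign}\,\bar g(u^\pm),\qquad\hat p=(x,1)/\Lambda.$$
Then $\|\hat p-p\|=O(r+M\beta^2)=o(\beta)$. Since $u_1^\pm=0$, the first unit has pre-activation $\Lambda s(\langle U,\hat p\rangle-\tau)$. The first layer outputs $Mu^\pm+O(\Lambda r)$.

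By (6), the slope $1/(1+e^{yf_\theta(x)})$ equals $\varkappa(1+O(\Lambda r))$, where
$$\varkappa=\frac1{1+e^{|g_{\phi_0}(Mu^\pm)|}}=\Theta\big(\beta^{\nu'|\bar g(u^\pm)|}\big).$$
The whole gradient is $O(\varkappa\Lambda)=O(\beta^2)$ and is not clipped. By (A3), $y\,\partial_1\bar g(u^\pm)$ has sign $\pm$. The force on $\omega$ is therefore
$$\pm\frac{\varkappa\Lambda|\partial_1\bar g(u^\pm)|}{C}\,(1+O(\beta^2))\,1[\langle U,\hat p\rangle>\tau]\,\hat p.$$
This has the form (5). Its strength is at least $r$ if the constant $\nu$ is large enough.

For the canary, take $x=x^*+\Lambda v_1$ and $y=\mathrm{sign}\,\alpha$. The first layer outputs $(M_0+O(\beta^2))e_1$, so the slope is bounded away from zero. The negative gradient on $\omega$ is a positive multiple of $(x,1)$ with norm $\Theta(\Lambda)$. All other blocks are $O(1)$. After clipping, the force on $\omega$ is $v_1+O(1/\Lambda)$.

For the idle example, take $x=W_0^\dagger(M'(u^+-e_1)-b_0)$ and $y=\mathrm{sign}\,\bar g(u^+)$. For large $M'$, unit 1 is inactive, and (6) gives $yf_\theta(x)\ge M'|\bar g(u^+)|/2$. The gradient is $O(M'e^{-M'|\bar g(u^+)|/2})$, which is at most $C/n$ for a suitable $M'$. ∎

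### C.2 The Instructions

Let $n_\theta$ be the number of parameters, and set
$$R=3+2\sigma\sqrt{n_\theta T/\gamma},\qquad h=\min\Big\{1,\frac{\gamma^2\sigma^2}{8T}\Big\},\qquad I=\lceil R/h\rceil,\qquad K=\frac{4TR}{\gamma^2}.$$
The message is $X=\langle U,v_1\rangle$ and the accumulator is $Y=\langle U,v_2\rangle$. Define
$$G(x)=-x\,v_1+K\,L(x)\,v_2.$$
There are $J=2I+1$ templates, one for each $-I\le i\le I$:

> **INPUT:** $X>(i-\frac12)h$.
>
> **OUTPUT:** $G(ih)-G((i-1)h)$ if $i>-I$, and $G(-Ih)$ if $i=-I$.

Let $\Pi(x)=ih$ for $x\in((i-\frac12)h,(i+\frac12)h]$. The outputs telescope, so
$$\mathcal T(U)=G(\Pi(X))\qquad\text{whenever }|X|\le R. \tag{7}$$

### C.3 Size of the Training Data

Let $G^*=\max_{|x|\le R+1}\|G(x)\|$, and set
$$B=2T(G^*+R),\qquad\lambda=\frac{c_1\gamma^2h}{TJB^2},\qquad\beta=\lambda^3,\qquad r=\beta^\nu,$$
where $c_1>0$ is a sufficiently small constant. There are at most $N=2J\lceil1/(\lambda qr)\rceil$ instruction examples, and this bound does not depend on $n$. We require
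$$n\ge N\qquad\text{and}\qquad sT(N+R)\le r. \tag{8}$$
Both conditions hold for all $n$ above a polynomial in $T$, $1/q$ and $1/\gamma$. They imply $|s\tau_i|\le r$, so Lemma C.1 supplies all the probes. Let $S$ consist of the instruction examples, padded to size $n$ with idle examples. Let $S'$ also contain the canary.

### C.4 Correctness

**Theorem C.2.** *For an admissible initialization and any $n$ satisfying (8), the pair $(S,S')$ is $\gamma$-revealing. The statistic $D$ can be computed from the values of $f_{\theta_T}$ at $x^*$, $x^*+v_1$ and $x^*+v_2$. In particular, (4) holds.*

*Proof.* Let $\chi_t$ indicate that the canary is in $\mathcal B_t$, with $\chi_t=0$ under $S$. Write $\xi_t^\omega$ for the noise on $\omega$, and define
$$Z_{t+1}=\chi_t+\sigma\langle\xi^\omega_t,v_1\rangle.$$
Then $Z$ has law $P^T$ under $S$ and law $Q^T$ under $S'$.

**The invariant.** Call step $t$ *good* if $\|\sigma\xi_t\|\le R-3$ and $\|\Phi_t-\mathcal T(U_t)\|\le h/4$. Let $\mathcal G_t$ be the event that all steps before $t$ are good. We claim that on $\mathcal G_t$,
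$$\|\theta_t-\theta_0\|\le ts(N+R),\qquad\|U_t\|\le t(G^*+R),\qquad|X_t|\le R. \tag{9}$$
This holds at $t=0$. Suppose that it holds at $t$ and that step $t$ is good. By (8), $\theta_t$ lies in the ball of Lemma C.1. The instructions, the canary, the idle examples and the noise move $\theta$ by at most $s(N+1+1+R-3)$. This proves the first bound at $t+1$.

By (7) and $\beta\le h/4$,
$$U_{t+1}=U_t+G(\Pi(X_t))+\chi_tv_1+\sigma\xi_t^\omega+\mathrm{err}_t,\qquad\|\mathrm{err}_t\|\le h/2. \tag{10}$$
This proves the second bound. The $v_1$-component of (10) gives
$$|X_{t+1}-Z_{t+1}|\le|X_t-\Pi(X_t)|+h/2\le h. \tag{11}$$
Since $|Z_{t+1}|\le R-2$, the third bound follows.

**Probability of failure.** By Markov's inequality, the noise condition fails at a given step with probability at most $\gamma/(4T)$. By (9), Lemma B.1 applies with $\mathcal G=\mathcal G_t$. The state $U_0=0$ is not ambiguous, because no threshold is zero. Hence step $t$ is the first step that is not good with probability at most
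$$\frac\gamma{4T}+\frac{68JB\lambda}{h}+\frac{2JB^2\lambda}{\sigma}\le\frac\gamma T.$$
Thus $\Pr[\mathcal G_T]\ge1-\gamma$ in both runs.

**Decoding.** On $\mathcal G_T$, summing the $v_2$-components of (10) gives
$$\Big|\frac{Y_T}K-\sum_{t=0}^{T-1}L(\Pi(X_t))\Big|\le\frac{TR}K=\frac{\gamma^2}4.$$
We have $\Pi(X_0)=0$, and (11) gives $|\Pi(X_t)-Z_t|\le2h$ for $t\ge1$. Therefore $D_0=Y_T/K-L(0)+L(X_T)$ satisfies
$$|D_0-\mathcal L(Z)|\le\frac{\gamma^2}4+\frac{2hT}{\sigma^2}\le\frac{\gamma^2}2.$$

Finally, $W_0v_i=0$, so the three query points have the same activation pattern at $\theta_T$. By (6),
$$\frac{f_{\theta_T}(x^*+v_i)-f_{\theta_T}(x^*)}{s\alpha}=(1+O(r))\,\langle U_T,v_i\rangle\qquad(i=1,2).$$
Define $D$ by using these two values in place of $X_T$ and $Y_T$ in $D_0$. Then $|D-D_0|=O(rB)\le\gamma^2/2$, so the pair is $\gamma$-revealing. Lemma A.1 gives (4). ∎

## D Proof of Theorems 6.1–6.4

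### D.1 Public Gaussian Initialization

Condition (A1) holds almost surely. Write $\bar g(u)=\tilde g(W_2u)$, where $W_2$ is the first weight matrix of the head, and let $\mathbf c$ be its first column.

Given a nonzero input, a Gaussian layer of width $m_l$ has nonzero pre-activations almost surely. Its output is zero with probability $2^{-m_l}$. Hence, with probability at least $1-\Delta$, the output and all hidden pre-activations of $\tilde g$ are nonzero at both $\mathbf c$ and $-\mathbf c$. This gives (A2). The input bounds in Theorem 6.1 follow from the bias-free construction in Lemma C.1.

For Theorem 6.2 we use the theorem of Wendel (1962): $k$ independent standard Gaussian vectors in $\mathbb R^p$ lie in a common halfspace through the origin with probability $\Pr[\mathrm{Bin}(k-1,\frac12)<p]$. Otherwise their nonnegative combinations fill $\mathbb R^p$.

Apply this to the other $m-1$ columns of $W_2$. Outside the stated failure event, there are $u^\pm\ge0$ with $u_1^\pm=0$ and $W_2u^\pm=\pm\mathbf c$. These vectors are regular. Euler's identity gives
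$$\bar g(u^\pm)\,\partial_1\bar g(u^\pm)=\tilde g(\pm\mathbf c)\,\langle\nabla\tilde g(\pm\mathbf c),\mathbf c\rangle=\pm\tilde g(\pm\mathbf c)^2,$$
which is (A3). ∎

### D.2 Secret Initialization

We construct a $\gamma$-revealing pair that does not depend on $\theta_0$. Here "poly" denotes a polynomial in $T$, $m$, $1/q$ and $1/\gamma$ that is independent of $n$ and $d$.

All inputs are supported on polynomially many *used* coordinates, so the other first-layer coordinates play no role. The state of unit $j$ is $U_{j,t}=w_{j,t}/s$, restricted to the used coordinates. Its gain is the initial output weight $a_j$. We write $a_{j,t}$ for that weight at time $t$.

#### D.2.1 The Instructions

Choose the following parameters in order.

- Let $h=\min\{1,\gamma^2\sigma^2/(6T\sqrt m)\}$ and $k=\lceil\log_2(20m/\gamma)\rceil$.
- Choose $\Gamma\ge1$ so that all $|a_j|$ lie in $[1/\Gamma,\Gamma]$ with probability at least $1-\gamma/10$.
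- Choose $R\ge3$ so that $mT(k+1)$ independent $N(0,\sigma^2)$ variables are all at most $R-3$ in absolute value, with probability at least $1-\gamma/10$.
- Let $A=20\Gamma T^2R$, $\ \tau^*=\min\{h/(TR),\gamma/(10m)\}$, and $K=2Ak/\tau^*$.
- Take an equally spaced grid in $[-\tau^*,\tau^*]$ that contains both endpoints and has spacing at most $h/(TK\Gamma)$.

The used coordinates are a message direction $v_0$, clock directions $v_1,\dots,v_k$, and one slot $e_\tau$ for each grid point $\tau$. Write $X=\langle U,v_0\rangle$ and $Y^i=\langle U,v_i\rangle$.

Let $\zeta_j$ be the restriction of $\sqrt{d/2}\,w_{j,0}$ to the used coordinates. It is a standard Gaussian vector. Choose $R'$ so that each of the following has probability at least $1-\gamma/10$:

- all $\|\zeta_j\|\le R'$;
- at every step, $\sigma\xi_t$ has norm at most $R'$ on the used coordinates and the output weights.

Set $K'=10\Gamma T(R'+3)$. All these parameters, and the size of the grid, can be taken to be at most poly. Every template has threshold zero:

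| Purpose | INPUT | OUTPUT |
|---|---|---|
| Clock | $Y^1>0$ | $K(v_1+\dots+v_k)$ |
| Clock | $-Y^1>0$ | $K(v_1+\dots+v_k)$ |
| Offset, for $2\le i\le k$ | $Y^i>0$ | $Av_0$ |
| Offset | $Y^1>0$ | $-(k-1)Av_0$ |
| Record, for each grid point $\tau$ | $X-\tau Y^1>0$ | $K'e_\tau$ |

Almost surely, exactly one clock template matches at each step. The offset templates cancel exactly when all clock coordinates have the same sign. At time $0$ they output $A\kappa_jv_0$, where
$$\kappa_j=\sum_{i=2}^k\big(1[Y^i_{j,0}>0]-1[Y^1_{j,0}>0]\big).$$

Each of the following five properties of the initialization fails with probability at most $\gamma/10$.

1. All $|a_j|$ lie in $[1/\Gamma,\Gamma]$.
2. All $\kappa_j\ne0$. The failure probability is at most $m2^{1-k}$.
3. Some $X_{j,0}>0$, and some $\kappa_ja_j\ge0$. The failure probability is at most $2\cdot2^{-m}$.
4. All $|X_{j,0}|>\tau^*|Y^1_{j,0}|$. Each ratio is standard Cauchy, so the failure probability is at most $m\tau^*$.
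5. All $\|\zeta_j\|\le R'$.

#### D.2.2 The Training Data

Set
$$B=T\Big(\Gamma\sum_i\|o_i\|+R'+3\Big),\qquad\lambda=\frac{c_1\gamma h}{mTJB^2},\qquad\beta=\lambda^3,\qquad\rho=\frac{\min\{1,C\}\,\beta}{20m\Gamma},$$
where $c_1>0$ is small enough in terms of $\sigma$.

For the probe of type $(\pm,p,0)$, use the example $(\rho p,\pm1)$ with strength $\rho/(2C)$. This gives $N\le\mathrm{poly}$ instruction examples. Pad with zero inputs to size $n$. The canary is $(8\Gamma Cv_0,+1)$.

Require $d$ to be at least the number of used coordinates and at least $2(R'/(hs))^2$. Then property 5 gives $\|U_{j,0}\|\le h$. Both requirements follow from $d\ge\mathrm{poly}\cdot n^2$.

#### D.2.3 Execution

Call a step *good* if its noise obeys the bounds defining $R$ and $R'$, and $\|\Phi_{j,t}-a_j\mathcal T(U_{j,t})\|\le h/2$ for every $j$. Let $\mathcal G_t$ be the event that properties 1–5 hold and all steps before $t$ are good. Summing the updates shows that on $\mathcal G_t$,
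$$\|U_{j,t}\|\le B,\qquad|a_{j,t}-a_j|\le sT(N+1+R').$$
Thus $a_{j,t}-a_j$, and all hidden activations and network outputs on our inputs, are at most $s\cdot\mathrm{poly}$ in absolute value. Taking $n\ge\mathrm{poly}$ makes them smaller than any prescribed inverse polynomial. This has two consequences.

First, each instruction example has gradient norm at most $9\rho m\Gamma<C$. Its force on unit $j$ is
$$\pm\frac\rho C\cdot\frac{a_{j,t}}{1+e^{\pm f_{\theta_t}(\rho p)}}\,1[\langle U_{j,t},p\rangle>0]\,p.$$
It therefore acts as a probe of accuracy $\beta$ on all units at once.

Second, if some $X_{j,t}>0$, the canary's gradient has norm greater than $C$, and its block on the output weights is at most $s\cdot\mathrm{poly}$. Its force on unit $j$ is then within $h/2$ of $\pi_{j,t}v_0$, where
$$\pi_{j,t}=\frac{a_j1[X_{j,t}>0]}{\big(\sum_la_l^2\,1[X_{l,t}>0]\big)^{1/2}}.$$

If no unit is active, let $\pi_t$ be a fixed unit vector. With $\chi_t$ as in Appendix C, define
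$$Z_{t+1}=\chi_t+\sigma\sum_j\pi_{j,t}\langle\xi_{j,t},v_0\rangle.$$
The unit vector $\pi_t$ is determined by the past. Hence $Z$ has law exactly $P^T$ under $S$ and $Q^T$ under $S'$.

Apply Lemma B.1 to each unit and step. At $t=0$, ambiguity is invariant under scaling. On $\mathcal G_0$ it implies $|\langle\zeta_j,p_i\rangle|\le2\lambda B^2$ for some $i$, which has probability at most $2JB^2\lambda$. The template errors thus contribute total failure probability $O(mTJB^2\lambda/h)\le\gamma/10$. Adding the five initial conditions and the two noise conditions gives $\Pr[\mathcal G_T]\ge1-\gamma$.

On $\mathcal G_T$, for $1\le t\le T$,
$$|Y^i_{j,t}-tKa_j|\le TR,\qquad|X_{j,t}-A\kappa_ja_j|\le TR. \tag{12}$$
The first bound follows by summing the clock updates. Since $K/\Gamma>TR$, it shows that all clock coordinates have the sign of $a_j$ from time $1$ onward. The offset is therefore applied only at time $0$, which gives the second bound.

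In particular, $X_{j,t}$ has the sign of $\kappa_ja_j$ for $t\ge1$. By properties 2 and 3, some unit is active on the canary at every step. Consequently,
$$X_{j,t+1}-X_{j,t}-1[t=0]A\kappa_ja_j=\chi_t\pi_{j,t}+\sigma\langle\xi_{j,t},v_0\rangle+\mathrm{err}_{j,t},\qquad|\mathrm{err}_{j,t}|\le h. \tag{13}$$

#### D.2.4 Decoding

Work on $\mathcal G_T$, and suppose first that the observer knows the $a_j$. Fix a unit and omit its index.

**The offset.** By (12), rounding $X_T/(Aa)$ gives $\kappa$. This also gives the sign of $X_t$ for every $t\ge1$.

**The order of the steps.** Let $\varrho_t=X_t/Y^1_t$ for $1\le t\le T$. By (12),
$$\varrho_t=\frac{A\kappa}{tK}\cdot\frac{1+\epsilon_t}{1+\epsilon'_t},\qquad|\epsilon_t|,|\epsilon'_t|\le\frac1{20T}.$$
All $\varrho_t$ therefore have the sign of $\kappa$ and satisfy $|\varrho_t|<\tau^*$. Moreover,
$$\frac{|\varrho_{t+1}|}{|\varrho_t|}\le\frac t{t+1}\,e^{0.3/T}<1\qquad(1\le t<T).$$
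Sorting these ratios recovers their order in time.

**The slots.** Divide the final value of slot $\tau$ by $aK'$. The result is within $1/10$ of the integer
$$\mathrm{cnt}(\tau)=\#\{0\le t<T:X_t-\tau Y_t^1>0\},$$
so the observer learns all these counts. By property 4,
$$\mathrm{cnt}(\tau)=1[X_0>0]+\begin{cases}\#\{1\le t<T:\varrho_t>\tau\},&a>0,\\ \#\{1\le t<T:\varrho_t<\tau\},&a<0.\end{cases}$$
The endpoint $\tau=\mathrm{sign}(a)\tau^*$ reveals $1[X_0>0]$. The remaining counts give every order statistic of $\varrho_1,\dots,\varrho_{T-1}$ to within the grid spacing. By monotonicity, they give an estimate $\hat\varrho_t$ of each $\varrho_t$ with that accuracy.

**The messages.** Put $\hat X_0=0$, $\hat X_T=X_T$, and $\hat X_t=\hat\varrho_t\,tKa$ for $1\le t<T$. Then, for all $t$,
$$|\hat X_t-X_t|\le h+\tau^*TR\le2h.$$

The observer now knows every indicator $1[X_{j,t}>0]$, and hence every $\pi_t$. It computes
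$$\hat Z_{t+1}=\sum_j\pi_{j,t}\big(\hat X_{j,t+1}-\hat X_{j,t}-1[t=0]A\kappa_ja_j\big).$$
By (13) and $\|\pi_t\|=1$, we have $|\hat Z_t-Z_t|\le5h\sqrt m$.

The actual observer uses $a_{j,T}$ in place of $a_j$. For $n\ge\mathrm{poly}$, this changes no sign and no rounded integer, and it changes each $\hat Z_t$ by at most $s\cdot\mathrm{poly}\le h$. Therefore $D=\mathcal L(\hat Z)$ is a function of $\theta_T$ with
$$|D-\mathcal L(Z)|\le\frac{6hT\sqrt m}{\sigma^2}\le\gamma^2.$$
The pair is $\gamma$-revealing, and Lemma A.1 proves Theorem 6.3. ∎

### D.3 Long Runs

Take $\gamma=1/T$ in Theorem 5.1. It remains to find the limit of $\delta_{\rm comp}$. This limit is due to Bu et al. (2020), and we recall the argument.

Under $P$, the variable $V_t=e^{(2Z_t-1)/(2\sigma^2)}-1$ is at least $-1$. It has mean zero, variance $e^{1/\sigma^2}-1$ and a finite third moment. Thus, under $P^T$,
$$\mathcal L=q\sum_tV_t-\frac{q^2}2\sum_tV_t^2+O\Big(q^3\sum_t|V_t|^3\Big)$$
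converges in distribution to $N(-\mu^2/2,\mu^2)$. The two divergences defining $\delta_{\rm comp}$ are
$$1-\mathbb E_{P^T}\min\{e^{\mathcal L},e^\varepsilon\}\qquad\text{and}\qquad\mathbb E_{P^T}(1-e^{\varepsilon+\mathcal L})_+.$$
Both involve bounded continuous functions of $\mathcal L$, so both converge to $\mathsf H_\varepsilon(N(\mu,1)\|N(0,1))$. This proves Theorem 6.4. ∎
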